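# Can the Generalization of Preference Optimization Be Predicted on Arbitrary Noisy Data? A Fourth Moment Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise accounts of how preference optimization generalizes under noisy feedback rely on a stylized model of the embeddings. We show that no such model is needed. We study any fixed number of gradient steps on a linear reward head, with a smooth loss of bounded slope and an arbitrary joint distribution of embeddings, true preferences and recorded labels. We give closed mean-field equations for the test and training margins, valid also when the model memorizes individual labels. Their accuracy is governed by one label-free number $\Lambda$, a rescaled fourth moment of the inner product of two embeddings. For every data distribution, the error is at most of order $\Lambda^{1/4}$ and at least of order $\Lambda$, up to logarithmic factors and terms that vanish with the sample size. The bounds do not depend on the dimension. They require no independence between coordinates, no concentration property and no Gaussian projections. As a consequence, all isotropic unit-norm embedding distributions with a small fourth moment share the same curve of risk against noise rate for a typical linear reward. On this curve, convex losses tolerate a flip rate $\epsilon$ once $N\gg d/(1-2\epsilon)^2$, although label noise defeats them in the worst case.

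## 1 Introduction

Language models are commonly aligned by taking a limited number of gradient steps on pairwise comparisons (Rafailov et al., 2023; Azar et al., 2024; Zhao et al., 2023). Many of these comparisons are wrong, either because an annotator slipped or because the two responses were hard to tell apart. One would like to predict how much accuracy this costs on a given dataset.

Im & Li (2026) gave a finite-time guarantee for this problem. They model the embeddings as two von Mises–Fisher clusters, and they stop training before the classifier turns far from the difference of the class means. Their formal theorem needs cluster centers more than $156^\circ$ apart, and its risk bound is the same for every loss. Their experiments suggest that regular noise curves appear far outside this setting.

Exact learning curves are known in high-dimensional statistics, but under strong structural assumptions such as independent coordinates. Some assumption is needed, since label flips can defeat convex losses on specially chosen data (Long & Servedio, 2010). We therefore ask:

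> ***On which data distributions can the effect of noisy feedback be predicted exactly, and what is the prediction?***

We show that a single statistic of pairs of embeddings decides whether a mean-field prediction is valid. Our contributions are the following.

1. We prove a mean-field law for finite-step preference optimization on an arbitrary data distribution with arbitrary label noise. It gives the risk of the trained model up to an explicit, dimension-free error (**Theorem 3.2**).
2. We prove a converse for every distribution: the law fails unless the same statistic is small. The statistic can be estimated without labels.
3. For a random linear reward and isotropic embeddings, we show that the noise curve does not otherwise depend on the embedding distribution, and that convex losses are robust on it (**Theorem 3.3**).

## 2 Preliminaries on Preference Optimization

As in the analysis of Im & Li (2026), the backbone is frozen and the last layer is trained. A prompt with two responses is represented by a vector $x\in\mathbb R^d$. The implicit reward of the first response minus that of the second is $\langle\theta,x\rangle$, and $\theta=0$ is the reference model.

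**Definition 2.1 (Preference data).** An example is a triple $\xi=(x,y^*,y)$, where $y^*\in\{\pm1\}$ is the true preference and $y\in\{\pm1\}$ is the recorded one. The training set consists of $N\ge2$ independent copies of $\xi$. The learner does not see $y^*$.

**Generalized preference optimization (GPO).** A GPO method (Tang et al., 2024) minimizes $\frac1N\sum_jf(y_j\langle\theta,x_j\rangle)$ for a loss $f$. We absorb the temperature into $\theta$ and write $g=-f'$. Gradient descent with step size $\eta$ is

$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\frac{\eta}{N}\sum_{j=1}^N g\big(y_j\langle\theta_t,x_j\rangle\big)\,y_jx_j. \tag{1}$$

Every step reuses the whole training set.

**Definition 2.2 (Population risk).** The risk is measured against the true preference: $\mathcal R(\theta)=\mathbb P(y^*\langle\theta,x\rangle\le0)$.

## 3 When Can the Generalization of GPO Be Predicted?

### 3.1 Models of Noisy Feedback

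Our main theorem allows any joint law of $(x,y^*,y)$. The noise may depend on the input, and the true preference need not be linear.

For a linear reward $w$ we also consider a special case. Put $v=\langle w,x\rangle$ and $y^*=\operatorname{sign}v$, and let $\mathbb E[y\mid x]=\psi(v)$ for an odd function $\psi$. This contains both noise models of Im & Li (2026):

- **$\epsilon$-mislabeled data:** $\psi(v)=(1-2\epsilon)\operatorname{sign}v$.
- **$\omega$-uncertain data:** $\psi(v)=\tanh(v/2\omega)$.

### 3.2 Analyzing Generalization via a Single Example

**Scaling.** Put $z=\sqrt{\eta/N}\,yx$. Throughout, we assume that $g\in C^4$ and that, for some $B\ge1$,

$$\max_{0\le k\le4}\|g^{(k)}\|_\infty\le B,\qquad \|z\|^2\le B,\qquad N\|\mathbb Ezz^\top\|\le B. \tag{2}$$

The first condition holds for DPO, for its noise-corrected version (Chowdhury et al., 2024) and for the nonconvex sigmoid loss (Nishimori et al., 2025). It holds for SLiC after smoothing, and for IPO after smoothly clipping its slope.

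The other two conditions limit the step size. For unit embeddings they read $\eta\le BN$ and $\eta\|\mathbb Exx^\top\|\le B$, which is the usual stability range up to a constant. When $\eta$ is of order $N$, each example moves its own margin by a constant per step, so mislabeled examples can be memorized.

**The fourth moment.** For an independent copy $z'$ of $z$, define

$$\Lambda=N\,\mathbb E\langle z,z'\rangle^4=\frac{\eta^4}{N^3}\,\mathbb E\langle x,x'\rangle^4 .$$

Also let $S=\sum_jz_jz_j^\top$. Neither $\Lambda$ nor $S$ depends on the labels.

**Stacking time.** Fix the number of steps $T$ and let $n=T+1$. Put $\Theta=\sqrt{N/\eta}\,(\theta_0,\dots,\theta_T)\in\mathbb R^{nd}$ and $Z=I_n\otimes z^\top$. Then $Z\Theta\in\mathbb R^n$ lists the margins $y\langle\theta_t,x\rangle$ of an example over time. Let $\mathbf L$ be the $n\times n$ matrix with $\mathbf L_{ts}=1\{s<t\}$, and let $L=\mathbf L\otimes I_d$. With $g$ acting coordinatewise, (1) becomes

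$$\Theta=L\sum_{j=1}^NZ_j^\top g(Z_j\Theta). \tag{3}$$

For a strictly lower triangular $\chi\in\mathbb R^{n\times n}$ and $u\in\mathbb R^n$, let $G(\chi,u)$ be the unique solution of $G=g(u+\chi G)$. Its Jacobian in $u$ is

$$J(\chi,u)=(I-D\chi)^{-1}D,\qquad D=\operatorname{diag}g'(u+\chi G).$$

**Definition 3.1 (Mean-field law).** Given $b\in\mathbb R^{nd}$, a block lower triangular $A$ and a positive semidefinite $Q$, set

$$m=Lb,\quad R=(I-LA)^{-1}L,\quad \chi=ZRZ^\top,\quad u\mid\xi\sim\mathcal N\big(Zm,\;ZRQR^\top Z^\top\big). \tag{4}$$

The mean-field law is the law of $(\xi,u)$ when, with $G$ and $J$ evaluated at $(\chi,u)$,

$$b=N\,\mathbb E[Z^\top G],\qquad A=N\,\mathbb E[Z^\top JZ],\qquad Q=N\,\mathbb E[Z^\top GG^\top Z]. \tag{5}$$

These equations form an explicit recursion. The blocks of $b,A,Q$ with time indices below $t$ determine $\chi$ and the law of $u$ up to time $t$, which determine the blocks with indices up to $t$. Hence the solution exists and is unique. By (2), the same induction bounds $\|A\|$ and $\|Q\|$ in terms of $B$ and $T$.

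Here $u$ describes the margins of an example that is left out of training. If the example is included, its own gradients add $\chi G$ to these margins.

### 3.3 Generalization Guarantee

A *test function* is a measurable $\varphi(\xi,r)$ that is $C^3$ in $r\in\mathbb R^n$, with all partial derivatives of orders $0$ to $3$ bounded by $1$. We measure the error of the mean-field law by

$$\operatorname{dist}=\sup_\varphi\;\mathbb E\,\Big|\mathbb E_\xi\,\varphi(\xi,Z\Theta)-\mathbb E\,\varphi(\xi,u)\Big|.$$

The outer expectation is over the training set, and $\xi$ is a fresh example.

**Theorem 3.2 (Fourth moment theorem for GPO).** *Assume (2) and $T\ge1$. There is a constant $C=C(B,T)$ with the following property. Let $M\ge1$ satisfy $\mathbb P(\|S\|>M)\le N^{-C}$; one can always take $M=O_{B,T}(\log N)$. Put*

$$\mathcal E=CM^C\big(\Lambda^{1/4}+N^{-1/2}\big).$$

*(a) (Test margins and risk.) We have $\operatorname{dist}\le\mathcal E$. For every $\tau\in(0,1]$,*

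$$\mathbb E\,\big|\mathcal R(\theta_T)-\mathbb P(yy^*u_T\le0)\big|\le\mathbb P(|u_T|\le\tau)+\tau^{-3}\mathcal E .$$

*(b) (Training margins.) For every test function,*

$$\big|\mathbb E\,\varphi(\xi_1,Z_1\Theta)-\mathbb E\,\varphi(\xi,u+\chi G)\big|\le\mathcal E.$$

*(c) (Converse.) If $f'(0)\ne0$, then $\operatorname{dist}\ge c\Lambda-C/N$, where $c>0$ depends only on $B$ and $f'(0)$.*

In particular, if $f,B,T,M$ are fixed, $f'(0)\ne0$ and $N\to\infty$, the mean-field law holds **if and only if** $\Lambda\to0$. The dimension and the data distribution may vary arbitrarily with $N$.

The equations (5) still involve the data distribution. For a typical reward this dependence disappears.

Suppose that $\|x\|=1$ and $\mathbb Exx^\top=I/d$. Put $h=\eta/d$, $\nu=\eta/N$ and

$$\Lambda_0=d\,\mathbb E\langle x,x'\rangle^4\in[1/d,1].$$

Let $V=yv$, where $v\sim\mathcal N(0,1)$ and $\mathbb E[y\mid v]=\psi(v)$. Consider the following recursion in dimension $n$, in which $\zeta$ is independent of $V$:

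$$\begin{gathered}a=\mathbf L\mathbf b,\quad \mathbf R=(I-\mathbf L\mathbf A)^{-1}\mathbf L,\quad \chi=\nu\mathbf R,\quad u=Va+\zeta,\quad \zeta\sim\mathcal N(0,\nu\mathbf R\mathbf Q\mathbf R^\top),\\ \mathbf b=h\,\mathbb E[VG],\qquad \mathbf A=h\,\mathbb E[J],\qquad \mathbf Q=h\,\mathbb E[GG^\top].\end{gathered} \tag{6}$$

Let $\vartheta^2=a_T^2+\operatorname{Var}\zeta_T$, and define $\mathcal R^*=\frac1\pi\arccos(a_T/\vartheta)$ when $\vartheta>0$.

**Theorem 3.3 (A universal noise curve).** *Assume (2), $T\ge1$, $\|x\|=1$ and $\mathbb Exx^\top=I/d$. Draw the reward $w\sim\mathcal N(0,I_d)$ independently of the embeddings, and generate labels as in Section 3.1.*

*(a) If $\vartheta>0$, then with $C$ and $M$ as in Theorem 3.2,*

$$\mathbb E\,|\mathcal R(\theta_T)-\mathcal R^*|\le\Big(1+\frac1\vartheta\Big)\Big[CM^C\big(\Lambda_0^{1/4}+N^{-1/2}\big)\Big]^{1/4}.$$

*The expectation is over $w$ and the training set.*

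*(b) Suppose that $f$ is convex, $f'(0)<0$, $h\sup f''\le1$ and $\rho:=\mathbb E[v\psi(v)]>0$. Then, whenever $\vartheta>0$,*

$$\mathcal R^*\le\frac{C'}{\rho}\sqrt{\frac dN},$$

*where $C'$ depends only on $B$, $T$ and $f'(0)$. Moreover, $\vartheta\ge h|f'(0)|\rho/2$ if $N\ge C'd$.*

**Theoretical insight.** Label noise has two effects. It moves the mean $m$, which can give some inputs the wrong sign however large the dataset is. It also feeds the covariance $Q$. Given a test input, the resulting fluctuation is Gaussian, even when the embeddings themselves are far from Gaussian. Small $\Lambda$ says that this fluctuation is shared among many training examples.

> **Key takeaways**
>
> 1. When $\Lambda$ is small, the risk is close to $\mathbb E\,\Phi(-\mu(\xi)/\sigma(\xi))$. Here $\Phi$ is the normal distribution function, and $\mu,\sigma^2$ are the conditional mean and variance of $yy^*u_T$.
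> 2. The same $\Lambda$ certifies the prediction for every target behavior, noise model and admissible loss.
> 3. For isotropic embeddings with small $\Lambda_0$, the bias caused by noise is negligible for most rewards. Under mislabeling $\rho=(1-2\epsilon)\sqrt{2/\pi}$, so $\mathcal R^*$ is small once $N\gg d/(1-2\epsilon)^2$.

**Remarks.** The proof of Theorem 3.2(a,b) uses only that $\mathbf L$ is strictly lower triangular with bounded entries. It therefore covers momentum, weight decay and step-size schedules.

For unit embeddings, $\Lambda\le B(\eta/N)^3$ always holds. The fourth moment is thus a real restriction only in the memorization regime.

**Practical implications.** For one step with $f'(0)<0$ and $\rho>0$, (6) gives

$$\mathcal R^*=\frac1\pi\arctan\frac{\sqrt{d/N}}{\rho}.$$

At that stage, uncertain feedback acts like mislabeling at the rate defined by $(1-2\epsilon)\sqrt{2/\pi}=\mathbb E[v\tanh(v/2\omega)]$. This rate weights each error by its reward gap. Later steps depend on the whole law of $V$ and on the loss. One can use (6) to compare losses and stopping times without training a model.

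## 4 Connecting Theory to Practice

### 4.1 Measuring the Condition

The statistic $\widehat\Lambda=\frac1{N-1}\sum_{i\ne j}\langle z_i,z_j\rangle^4$ needs only the Gram matrix of the training embeddings. It is an unbiased U-statistic with kernel $k=N\langle z,z'\rangle^4$. By (2), $k\le NB^4$ and $\mathbb E[k\mid z]\le B^4$. Hoeffding's variance formula then gives $\operatorname{Var}\widehat\Lambda\le8B^4\Lambda/N$. So the condition can be checked before any annotation is collected.

### 4.2 Embeddings That Are Far from Gaussian

Direct computation gives the following values for isotropic distributions.

| Distribution of $x$ | $\Lambda_0$ |
|---|---|
| Uniform on the sphere | $3/(d+2)$ |
| $s$ random coordinates equal to $\pm s^{-1/2}$, with random signs | at most $1/s^2+3/d$ |
| Equal mixture of the spheres of $d/k$ orthogonal $k$-dimensional subspaces | $3/(k+2)$ |
| Uniform on $k$ mutually unbiased orthonormal bases | at most $1/k+1/d$ |
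| Uniform on one orthonormal basis | $1$ |

The first four have asymptotically the same noise curve once $d$, $s$ and $k$ exceed a suitable power of $\log N$. The third can have a growing number of clusters and very heavy-tailed projections. The fourth is supported on only $kd$ points. For the last, the mean-field law fails when $\eta$, $N$ and $d$ are comparable, by Theorem 3.2(c).

## 5 Related Works

**Noisy preferences.** Our setting and noise models come from Im & Li (2026). Chowdhury et al. (2024) and Nishimori et al. (2025) obtain robustness by changing the loss. Long & Servedio (2010) show that convex potentials can fail under label flips. Li & Duan (1989) show that convex losses recover the right direction when the design has linear conditional expectations, and Hall & Li (1993) show that this holds approximately for most directions under moment conditions. Theorem 3.3 is a finite-sample, finite-step result in that spirit.

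**Mean-field dynamics.** Equations such as (6), and the idea of deriving them by removing one example, come from statistical physics (Agoritsas et al., 2018; Mignacco et al., 2020). They have been proved for designs that are Gaussian or have independent entries (Celentano et al., 2021; Gerbelot et al., 2024; Han, 2025), including by a cavity argument (Dandi et al., 2026). Universality for message passing extends to some structured matrices, under sign invariance and delocalization of polynomials of the matrix (Dudeja et al., 2023; Wang et al., 2024). We know of no earlier result for arbitrary labeled data under a pairwise condition, or of one whose condition is also necessary.

**Beyond Gaussian data.** For risk minimizers, Montanari & Saeed (2022) prove universality when projections of the data are asymptotically Gaussian, and Pesce et al. (2023) study the role of the target for Gaussian mixtures. Malzahn & Opper (2002) proposed input-dependent Gaussian fields as a non-rigorous approximation for real data. El Karoui (2018), Mai & Liao (2025) and Yaakoubi et al. (2026) describe minimizers for non-Gaussian designs with product, factor or concentration structure. In our proof, one tensor inequality, (A4), takes the place of that structure. We borrow the name "fourth moment theorem" from Nualart & Peccati (2005).

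## 6 Conclusion

Finite-step preference optimization follows a mean-field law under arbitrary noise, provided one fourth moment of the embeddings is small. The condition is necessary and can be measured without labels. For typical rewards and isotropic embeddings, the law reduces to a single noise curve.

**Limitations and future work.** The constants grow rapidly with $T$, and we have not optimized the exponents or removed the logarithms in general. The error is additive, so our bounds do not recover the exponentially small risks that Im & Li (2026) obtain for well-separated clusters. Unmodified IPO and SLiC, and training of the backbone, are not covered. We have not measured $\Lambda$ on language model embeddings.

## References

- Agoritsas, Biroli, Urbani, Zamponi (2018). Out-of-equilibrium dynamical mean-field equations for the perceptron model. *J. Phys. A*.
- Azar et al. (2024). A general theoretical paradigm to understand learning from human preferences. *AISTATS*.
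- Barbour (1990). Stein's method for diffusion approximations. *Probab. Theory Relat. Fields*.
- Celentano, Cheng, Montanari (2021). The high-dimensional asymptotics of first order methods with random data. Preprint.
- Chowdhury, Kini, Natarajan (2024). Provably robust DPO: aligning language models with noisy feedback. *ICML*.
- Dandi, Gamarnik, Pernice, Zdeborová (2026). Rigorous asymptotics for first-order algorithms through the dynamical cavity method. Preprint.
- Dudeja, Lu, Sen (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*
- El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*.
- Gerbelot, Troiani, Mignacco, Krzakala, Zdeborová (2024). Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.*
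- Hall, Li (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*
- Han (2025). Entrywise dynamics and universality of general first order methods. *Ann. Statist.*
- Im, Li (2026). How well can preference optimization generalize under noisy feedback? *TMLR*; arXiv:2510.01458.
- Li, Duan (1989). Regression analysis under link violation. *Ann. Statist.*
- Long, Servedio (2010). Random classification noise defeats all convex potential boosters. *Mach. Learn.*
- Mai, Liao (2025). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*.
- Malzahn, Opper (2002). Statistical mechanics of learning: a variational approach for real data. *Phys. Rev. Lett.*
- Mignacco, Krzakala, Urbani, Zdeborová (2020). Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. *NeurIPS*.
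- Montanari, Saeed (2022). Universality of empirical risk minimization. *COLT*.
- Nishimori, Zhang, Lodkaew, Sugiyama (2025). On symmetric losses for robust policy optimization with noisy preferences. arXiv:2505.24709.
- Nualart, Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*
- Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*
- Pesce, Krzakala, Loureiro, Stephan (2023). Are Gaussian data all you need? *ICML*.
- Rafailov et al. (2023). Direct preference optimization: your language model is secretly a reward model. *NeurIPS*.
- Tang et al. (2024). Generalized preference optimization: a unified approach to offline alignment. *ICML*.
- Wang, Zhong, Fan (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*
- Yaakoubi, Louart, Tiomoko, Liao (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. Preprint.
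- Zhao et al. (2023). SLiC-HF: sequence likelihood calibration with human feedback. Preprint.

## Appendix A: Proof of Theorem 3.2

We prove a version for approximate solutions of (5), which Appendix B also uses.

**Proposition A.1 (Approximate solutions).** *Assume (2). Let $b,A,Q$ be deterministic, with $A$ block lower triangular, $Q\succeq0$ and $\|A\|,\|Q\|\le B$. Define $m,R,\chi,u$ by (4), and define $\kappa\ge0$ by*

$$N\kappa^2=\|b-N\mathbb EZ^\top G\|^2+\|A-N\mathbb EZ^\top JZ\|_F^2+\|Q-N\mathbb EZ^\top GG^\top Z\|_F^2.$$

*Then Theorem 3.2(a,b) holds with $\mathcal E=CM^C(\Lambda^{1/4}+N^{-1/2}+\kappa)$.*

Parts (a,b) of the theorem are the case $\kappa=0$, after enlarging $B$. We may assume $\kappa\le1$. Put

$$\Delta=\sqrt\Lambda+1/N+\kappa^2 .$$

Note that $\Lambda\le B^4$ and $\|R\|\le C$. Also $\chi$ is bounded by $C$, as are $G$, $J$ and their first three derivatives in $u$.

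**Conventions.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and $\mathbb R^{n\times n}$. A fresh example is $\xi_0$, and $\mathbb E_j$ integrates over $\xi_j$ alone.

In pointwise bounds, $\lesssim$ hides a factor $C(1+\|S\|)^C$. In bounds on expectations it hides $CM^C$. To pass from one to the other, note that $\|S\|\le BN$, so every quantity we estimate is bounded by a fixed polynomial in $N$. The event $\|S\|>M$ therefore contributes less than any prescribed power of $1/N$ when the constant in the theorem is large. We omit these terms.

The value $M=O(\log N)$ comes from Lemma 1 of Oliveira (2010). It states that i.i.d. vectors with $\|Y_j\|\le\ell$ and $\|\mathbb EYY^\top\|\le1$ satisfy

$$\mathbb P\Big(\Big\|\tfrac1N\textstyle\sum_jY_jY_j^\top-\mathbb EYY^\top\Big\|\ge t\Big)\le4N^2e^{-Nt^2/(\ell^2(16+8t))}.$$

Apply it with $Y=\sqrt{N/B}\,z$ and $\ell^2=N$.

**Lemma A.2 (Moment inequalities).** *Let $k$ be a vector and $K$ a matrix, both fixed when $z,z'$ are drawn. Let $q$ be any real random variable, and let $q_j$ be real numbers. Then*

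$$\mathbb E\langle z,k\rangle^2\le\tfrac BN\|k\|^2,\qquad\mathbb E\|Kz\|^2\le\tfrac BN\|K\|_F^2,\qquad\mathbb E\langle z,Kz\rangle^2\le\tfrac{B^2}N\|K\|_F^2, \tag{A1}$$

$$\|N\mathbb E[qz]\|^2\le BN\,\mathbb Eq^2,\qquad\|N\mathbb E[qzz^\top]\|_F^2\le B^2N\,\mathbb Eq^2, \tag{A2}$$

$$\Big\|\sum_jq_jz_j\Big\|^2\le\|S\|\sum_jq_j^2,\qquad\Big\|\sum_jq_jz_jz_j^\top\Big\|_F^2\le B\|S\|\sum_jq_j^2, \tag{A3}$$

$$N\,\mathbb E\langle z',Kz\rangle^4\le\|K\|^4\Lambda,\qquad\mathbb E_z\sum_j\langle z_j,Kz\rangle^4\le\|K\|^4\sqrt{B^3\|S\|\Lambda}. \tag{A4}$$

*In the last inequality, $z$ is independent of the $z_j$ in the sum, and $K$ may depend arbitrarily on those $z_j$.*

**Proof.** The bounds (A1) follow from (2), and (A2) follows from (A1) by duality. The same argument for the empirical measure gives (A3).

For (A4), let $P=\mathbb Ez^{\otimes4}$, so that $\|P\|_F^2=\Lambda/N$. The two left sides equal $N\langle P,K^{\otimes4}P\rangle$ and $\langle\sum_jz_j^{\otimes4},K^{\otimes4}P\rangle$. Apply Cauchy–Schwarz, using $\|K^{\otimes4}\|=\|K\|^4$ and

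$$\Big\|\sum_jz_j^{\otimes4}\Big\|_F^2=\sum_{i,j}\langle z_i,z_j\rangle^4\le B^3N\|S\|.\qquad\square$$

By (A2) and $\kappa\le1$, the norms $\|b\|,\|m\|,\|A\|_F,\|Q\|_F$ are at most $C\sqrt N$. By (A3), $\|\Theta\|\lesssim\sqrt N$.

### A.1 Removing One Example

Define the response of the actual training run by

$$D_j=\operatorname{diag}g'(Z_j\Theta),\qquad H=\sum_jZ_j^\top D_jZ_j,\qquad\widehat R=(I-LH)^{-1}L.$$

Let $\Theta',D_j',H',\widehat R'$ be the same objects when example $N$ is deleted from (3). We drop the index $N$, so that $\xi,z,Z,D,\chi$ refer to that example. It is independent of all primed objects. Put

$$p=g(Z\Theta),\qquad\delta=\Theta-\Theta',\qquad\delta^\circ=\widehat R'Z^\top p .$$

We will use the resolvent identities

$$\widehat R-\widehat R'=\widehat R'(H-H')\widehat R,\qquad\widehat R-R=R(H-A)\widehat R. \tag{A5}$$

Here $H-H'=Z^\top DZ+H_1$, where $H_1=\sum_{j<N}Z_j^\top(D_j-D_j')Z_j$.

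**Lemma A.3 (Leave-one-out expansion).** *Pointwise, each of $\|\delta\|$, $\|\widehat R\|$, $\|\widehat R'\|$ and $\|\widehat R-\widehat R'\|_F$ is $\lesssim1$. Moreover,*

$$\mathbb E\|\delta-\delta^\circ\|^2+\mathbb E\sum_{j<N}|Z_j\delta|^4+N\,\mathbb E|Z_0\delta|^4\lesssim\Delta .$$

**Proof.** The map $\Pi(X)=\sum_{j<N}Z_j^\top g(Z_jX)$ acts separately on each time block and is $B\|S\|$-Lipschitz. Since $L$ is strictly triangular, induction on time shows that the solution $X$ of $X=L(\Pi(X)+k)$ is Lipschitz in $k$, with constant $\lesssim1$. Taking $k=Z^\top p$ and $k=0$ gives $\|\delta\|\lesssim1$.

The operators $LH$ and $LH'$ are nilpotent of order at most $n$, which bounds $\widehat R$ and $\widehat R'$. By (A3), $\|H_1\|_F^2\lesssim\sum_j|Z_j\delta|^2\lesssim1$. Hence (A5) bounds $\|\widehat R-\widehat R'\|_F$.

Next, $\delta^\circ=L(H'\delta^\circ+Z^\top p)$. By Taylor's theorem, $X=\Theta'+\delta^\circ$ solves the equation above with $k=Z^\top p+\sum_{j<N}Z_j^\top q_j$, where $|q_j|\lesssim|Z_j\delta^\circ|^2$. Using (A3) and the boundedness of $p$,

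$$\|\delta-\delta^\circ\|^2\lesssim\sum_{j<N}|Z_j\delta^\circ|^4\lesssim\sum_{j<N}|Z_j\widehat R'Z^\top|^4 .$$

The right side has expectation $\lesssim\sqrt\Lambda$, by the second part of (A4) applied to each block of $\widehat R'$. The first part of (A4) gives $N\mathbb E|Z_0\delta^\circ|^4\lesssim\Lambda$.

Finally, every $k$ independent of $\xi_0$ satisfies $\sum_j|Z_jk|^4+N\mathbb E_0|Z_0k|^4\lesssim\|k\|^4$. Apply this to $k=\delta-\delta^\circ$, whose norm is $\lesssim1$. $\square$

We record a consequence. If $\varphi(\xi_0,\cdot)$ has bounded first and second derivatives, then

$$\varphi(\xi_0,Z_0\Theta)-\varphi(\xi_0,Z_0\Theta')=\big\langle\nabla\varphi(\xi_0,Z_0\Theta'),\,Z_0\widehat R'Z^\top p\big\rangle+O(q_*),\qquad N\,\mathbb Eq_*^2\lesssim\Delta, \tag{A6}$$

where $q_*=|Z_0(\delta-\delta^\circ)|+|Z_0\delta|^2$.

We also use the Efron–Stein inequality. If $X$ is a symmetric vector-valued function of the training set and $X'$ does not depend on example $N$, then $\mathbb E\|X-\mathbb EX\|^2\le N\,\mathbb E\|X-X'\|^2$.

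### A.2 Induction on the Number of Steps

We prove two statements by induction on $T$.

**(I)** For every deterministic $K$ with $\|K\|\le1$, we have $\mathbb E|Z_0(\widehat R-R)KZ_0^\top|^2\lesssim\Delta$.

**(II)** There is a function $\iota(\xi_0)$ with $\mathbb E\iota^2\lesssim\Delta$ such that every test function satisfies

$$\big|\mathbb E[\varphi(\xi_0,Z_0\Theta)\mid\xi_0]-\mathbb E[\varphi(\xi_0,u)\mid\xi_0]\big|\le\iota(\xi_0).$$

By Lemma A.3 and (A1), passing to $\widehat R'$ and $\Theta'$ adds a mean squared error $\lesssim1/N$. So (I) and (II) imply their primed versions.

Both statements are trivial for $T=0$. Assume them for $T-1$. By triangularity, the objects for horizon $T-1$ are the leading blocks of those for horizon $T$.

The last block column of $L$ is zero. Hence the time-$T$ coordinate of $g$, and the blocks of $b,A,Q$ that have an index $T$, do not affect $\Theta,\widehat R,m,R$ or the law of $u$. We set them to zero, which does not increase $\kappa$. Now $p,D,G,J$ involve only times up to $T-1$, where the induction hypothesis applies.

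**Lemma A.4 (A single training example).** *Let $G'=G(\chi,Z\Theta')$ and $J'=J(\chi,Z\Theta')$. Then*

$$\mathbb E|p-G'|^2\lesssim\Delta,\qquad DZ\widehat R=J'Z\widehat R'+\Xi\quad\text{with}\quad\mathbb E\|\Xi\|_F^2\lesssim\Delta .$$

**Proof.** We have

$$Z\Theta=Z\Theta'+e+\chi p,\qquad e=(Z\widehat R'Z^\top-\chi)p+Z(\delta-\delta^\circ). \tag{A7}$$

Thus $p=G(\chi,Z\Theta'+e)$ and $(I-D\chi)^{-1}D=J(\chi,Z\Theta'+e)$. The coordinates of $e$ up to time $T-1$ have mean square $\lesssim\Delta$, by (I) and Lemma A.3. This gives the first claim. It also shows that $(I-D\chi)^{-1}D-J'$ has mean square $\lesssim\Delta$.

Multiplying the first identity in (A5) by $DZ$ gives

$$(I-D\chi)DZ\widehat R=DZ\widehat R'+D(Z\widehat R'Z^\top-\chi)DZ\widehat R+DZ\widehat R'H_1\widehat R .$$

The middle term has mean square $\lesssim\Delta$ by (I). For the last term, (A3) gives

$$\|Z\widehat R'H_1\|_F^2\lesssim\sum_{j<N}|Z\widehat R'Z_j^\top|^2|Z_j\delta|^2\le\sum_{j<N}\big(|Z\widehat R'Z_j^\top|^4+|Z_j\delta|^4\big).$$

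This has expectation $\lesssim\Delta$ by (A4) and Lemma A.3. Multiplying by the bounded matrix $(I-D\chi)^{-1}$ finishes the proof. $\square$

Define

$$\Psi(X)=N\,\mathbb E_0[Z_0^\top G(\chi_0,Z_0X)],\qquad\Psi_\perp(X)=\Psi(X)-b-A(X-m),$$

$$\widehat A=N\,\mathbb E_N[Z^\top J'Z],\qquad\widehat Q=N\,\mathbb E_N[Z^\top G'G'^\top Z].$$

Both matrices are functions of $\Theta'$ and have norm at most $C$. The Jacobian of $\Psi$ at $\Theta'$ is $\widehat A$.

**Lemma A.5 (Population averages).** *We have*

$$\mathbb E\|\widehat A-A\|_F^2+\mathbb E\|\widehat Q-Q\|_F^2+\mathbb E\|\Psi_\perp(\Theta')\|^2\lesssim N\Delta .$$

**Proof.** Each block of $\widehat A$ or $\widehat Q$ has the form $W(\Theta')$, where

$$W(X)=N\,\mathbb E_0[\varphi(\xi_0,Z_0X)z_0z_0^\top]$$

and $\varphi/C$ is a test function of times up to $T-1$. By (II), (A2) and the definition of $\kappa$, the mean $\mathbb EW(\Theta)$ is within squared Frobenius distance $\lesssim N\Delta$ of the corresponding block of $A$ or $Q$. By Efron–Stein, it remains to show that $\mathbb E\|W(\Theta)-W(\Theta')\|_F^2\lesssim\Delta$.

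Insert (A6). The remainder contributes $\lesssim\Delta$ by (A2). The main term is $\sum_{t,s}p_sP_t\widehat R'_{ts}z$, where

$$P_t=N\,\mathbb E_0[\partial_t\varphi(\xi_0,Z_0\Theta')\,z_0^{\otimes3}]$$

is viewed as a $d^2\times d$ matrix. It is independent of $z$. By Cauchy–Schwarz,

$$\|P_t\|_F^2\lesssim N^2\,\mathbb E|\langle z_0,z\rangle|^3\le N\big(N\mathbb E\langle z_0,z\rangle^2\big)^{1/2}\Lambda^{1/2}\le NB\sqrt\Lambda .$$

So by (A1), the main term has mean square $\lesssim\sqrt\Lambda$. This proves the bounds on $\widehat A$ and $\widehat Q$.

We turn to $\Psi_\perp$, starting with its mean. By (II) and (A2), both $\mathbb E\Psi(\Theta)$ and $\mathbb E\Psi(\Theta')$ are within squared distance $\lesssim N\Delta$ of $b$. By (3) and exchangeability,

$$\mathbb E\Theta=L\big(\mathbb E\Psi(\Theta')+N\,\mathbb E[Z^\top(p-G')]\big).$$

Lemma A.4 and (A2) now give $\|\mathbb E\Theta-m\|^2\lesssim N\Delta$. Hence $\|\mathbb E\Psi_\perp(\Theta)\|^2\lesssim N\Delta$.

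For the variance, Taylor's theorem gives

$$\Psi_\perp(\Theta)-\Psi_\perp(\Theta')=(\widehat A-A)\widehat R'Z^\top p+(\widehat A-A)(\delta-\delta^\circ)+N\,\mathbb E_0\big[Z_0^\top O(|Z_0\delta|^2)\big].$$

By (A1), the first term has mean square $\lesssim N^{-1}\mathbb E\|\widehat A-A\|_F^2\lesssim\Delta$. The other two have mean square $\lesssim\Delta$ by Lemma A.3 and (A2). Efron–Stein completes the proof. $\square$

**Lemma A.6 (The response is deterministic).** *Statement (I) holds for horizon $T$.*

**Proof.** A superscript $j$ denotes the primed object when example $j$ is the one removed. Put

$$X=Z_0(\widehat R-R)KZ_0^\top,\qquad X^j=Z_0(\widehat R^j-R)KZ_0^\top,\qquad Y_j=Z_0RZ_j^\top J^jZ_j\widehat R^jKZ_0^\top .$$

Then $\mathbb E_jY_j=N^{-1}Z_0R\widehat A^j\widehat R^jKZ_0^\top$. The second identity in (A5) and Lemma A.4 give $X=\sum_j(Y_j-\mathbb E_jY_j)+W$, where

$$W=\sum_jZ_0RZ_j^\top\,\Xi_jKZ_0^\top+\frac1N\sum_jZ_0R(\widehat A^j\widehat R^j-A\widehat R)KZ_0^\top .$$

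For the first sum, use Cauchy–Schwarz with $\sum_j|Z_0RZ_j^\top|^2\lesssim1$ and $\mathbb E_0|\Xi_jKZ_0^\top|^2\lesssim\|\Xi_j\|_F^2/N$. For the second, use (A1) and Lemmas A.3 and A.5. Together these give $\mathbb E|W|^2\lesssim\Delta$.

Since $X^j$ does not depend on $\xi_j$,

$$\mathbb E|X|^2=\sum_j\mathbb E\langle Y_j-\mathbb E_jY_j,\,X-X^j\rangle+\mathbb E\langle W,X\rangle .$$

The objects $z_0$, $z_j$ and $\widehat R^j$ are independent, so the first part of (A4) gives

$$\sum_j\mathbb E|Y_j|^2\lesssim N\,\mathbb E\big(|Z_0RZ^\top|^4+|Z\widehat R'KZ_0^\top|^4\big)\lesssim\Lambda.$$

By (A1), $\sum_j\mathbb E|X-X^j|^2\lesssim\mathbb E\|\widehat R-\widehat R'\|_F^2\lesssim1$. Cauchy–Schwarz now yields $\mathbb E|X|^2\lesssim\sqrt\Lambda+(\Delta\,\mathbb E|X|^2)^{1/2}$, which proves (I). $\square$

**Lemma A.7 (Test margins are conditionally Gaussian).** *Statement (II) holds for horizon $T$.*

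**Proof.** Condition on $\xi_0$. Put $r=Z_0\Theta$, $r'=Z_0\Theta'$, $\mu=Z_0m$ and $\Gamma=Z_0RQR^\top Z_0^\top$. We use Stein's method in generator form (Barbour, 1990). For $u\sim\mathcal N(\mu,\Gamma)$, define

$$F(r)=-\int_0^\infty\mathbb E_u\Big[\varphi\big(\mu+e^{-s}(r-\mu)+\sqrt{1-e^{-2s}}\,(u-\mu)\big)-\varphi(u)\Big]ds .$$

The partial derivatives of $F$ of orders $1$ to $3$ are bounded by $1$, and

$$\varphi(r)-\mathbb E\varphi(u)=\operatorname{tr}\big(\Gamma\nabla^2F(r)\big)-\langle r-\mu,\nabla F(r)\rangle. \tag{A8}$$

This does not require $\Gamma$ to be invertible.

Write $\approx$ when two conditional expectations differ, uniformly in $\varphi$, by at most a function of $\xi_0$ with mean square $\lesssim\Delta$. By (3),

$$\Theta-m=R\Big(\sum_jZ_j^\top g(Z_j\Theta)-b-A(\Theta-m)\Big).$$

Exchangeability then gives

$$\mathbb E\langle r-\mu,\nabla F(r)\rangle=N\,\mathbb E\langle Z_0RZ^\top p,\nabla F(r)\rangle-\mathbb E\big\langle Z_0R(b+A(\Theta-m)),\nabla F(r)\big\rangle. \tag{A9}$$

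*The second term.* Let $U=Z_0R(b+A(\Theta'-m))$. It is independent of $z$, and it satisfies $|U|^2\lesssim N$ and $\mathbb E_0|U|^2\lesssim1$. Averaging over all variables,

$$\mathbb E\big[|U|^2|Z_0\delta|^2\big]\lesssim\mathbb E\big[|U|^2\,\mathbb E_N|Z_0\widehat R'Z^\top|^2\big]+N\,\mathbb E|Z_0(\delta-\delta^\circ)|^2\lesssim\Delta .$$

Also $\mathbb E|Z_0RA\delta|^2\lesssim1/N$. So the last expectation in (A9) is $\approx\mathbb E\langle U,\nabla F(r')\rangle$.

*The first term.* Expand $\nabla F(r)$ by (A6). For any random variable $q$, Cauchy–Schwarz and (A1) give

$$\big(N\,\mathbb E[\,|Z_0RZ^\top|\,|q|\mid\xi_0]\big)^2\lesssim N\,\mathbb E[q^2\mid\xi_0].$$

With $q=q_*$, this disposes of the remainder. With $q=|Z_0\widehat R'Z^\top|\,|p-G'|$, it lets us replace both copies of $p$ by $G'$ in the Hessian term. Indeed, integrating over $\xi_0$ first gives $N\mathbb Eq^2\lesssim\mathbb E|p-G'|^2\lesssim\Delta$.

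In the term with $\nabla F(r')$, integrate over example $N$. By (A2) and Lemma A.4, $N\mathbb E_N[Z^\top p]-\Psi(\Theta')$ has mean square $\lesssim N\Delta$. By (A1), it is negligible after multiplication by $Z_0R$.

*Combining the terms.* We obtain

$$\mathbb E\langle r-\mu,\nabla F(r)\rangle\approx\mathbb E\langle Z_0R\Psi_\perp(\Theta'),\nabla F(r')\rangle+\mathbb E\operatorname{tr}\big(\nabla^2F(r')\,Z_0\widehat R'\widehat QR^\top Z_0^\top\big).$$

The first term on the right is $\approx0$ by Lemma A.5 and (A1). For the second, write

$$Z_0\widehat R'\widehat QR^\top Z_0^\top-\Gamma=Z_0\widehat R'(\widehat Q-Q)R^\top Z_0^\top+Z_0(\widehat R'-R)QR^\top Z_0^\top .$$

Both parts have mean square $\lesssim\Delta$: the first by Lemma A.5 and (A1), and the second by Lemma A.6. Replacing $\nabla^2F(r')$ by $\nabla^2F(r)$ costs $O(|Z_0\delta|)$, which has mean square $\lesssim1/N$. So the expectation of (A8) is $\approx0$. $\square$

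This closes the induction.

### A.3 Completing the Proof

**Proof of Proposition A.1.** Fix a test function. By (II), the mean of $\mathbb E_0\varphi(\xi_0,Z_0\Theta)$ is within $\lesssim\sqrt\Delta$ of $\mathbb E\varphi(\xi,u)$. By (A6), removing example $N$ changes this random variable by

$$\sum_{t,s}p_s\big\langle\mathbb E_0[\partial_t\varphi(\xi_0,Z_0\Theta')z_0],\,\widehat R'_{ts}z\big\rangle+O(\mathbb E_0q_*).$$

By (A1) and (A2), the change has mean square $\lesssim N^{-2}+\Delta/N$. Efron–Stein bounds the variance by $\lesssim\Delta$, so $\operatorname{dist}\lesssim\sqrt\Delta$.

For the risk, place $1\{yy^*r_T\le0\}$ between two smooth $[0,1]$-valued functions that agree with it when $|r_T|>\tau$. They can be chosen to be $O(\tau^{-3})$ multiples of test functions. This proves (a).

For (b), statement (I) now holds for horizon $T$, so all coordinates of $e$ in (A7) have mean square $\lesssim\Delta$. With Lemma A.4, this gives $\mathbb E|Z\Theta-Z\Theta'-\chi G'|^2\lesssim\Delta$. Apply the primed version of (II) to the function $r\mapsto\varphi(\xi,r+\chi G(\chi,r))$. $\square$

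**Proof of Theorem 3.2(c).** Condition on $\xi_0$. The margin $r_1$ after one step is a sum of $N$ independent copies of $\alpha=g(0)\langle z,z_0\rangle$. We have $|\alpha|\le B^2$, and the mean-field variance of $u_1$ is $\sigma^2=N\mathbb E\alpha^2\le B^4$.

Let $\alpha'$ be an independent copy of $\alpha$, and put $q=N\mathbb E[1-\cos(\alpha-\alpha')]$. On $[-2B^2,2B^2]$ we have $1-\cos s\le s^2/2-cs^4$. Hence

$$0\le q\le\sigma^2-cN\,\mathbb E(\alpha-\alpha')^4 .$$

Also $\mathbb E(\alpha-\alpha')^4\ge\mathbb E(\alpha-\mathbb E\alpha)^4\ge\frac18\mathbb E\alpha^4-\sigma^4/N^2$. Adjusting $c$ and $C$, we get

$$|\mathbb Ee^{ir_1}|=(1-q/N)^{N/2}\ge e^{-q/2}-\frac CN\ge e^{-\sigma^2/2}+cN\,\mathbb E\alpha^4-\frac CN .$$

Take $\varphi(\xi_0,r)=\cos(r_1-\phi(\xi_0))$, where $\phi(\xi_0)$ is the argument of $\mathbb E[e^{ir_1}\mid\xi_0]$. Its conditional mean is $|\mathbb Ee^{ir_1}|$ for the trained model, and at most $e^{-\sigma^2/2}$ under the mean-field law. Averaging over $\xi_0$ gives $\operatorname{dist}\ge c\,g(0)^4\Lambda-C/N$. $\square$

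## Appendix B: Proofs for a Random Reward

**Lemma B.1 (Random projections).** *Let $\|x\|=1$, $\mathbb Exx^\top=I/d$ and $v=\langle w,x\rangle$ with $w\sim\mathcal N(0,I_d)$. Let $|F|\le1$, and let $F_k$ be the coefficients of $F$ in the orthonormal Hermite basis. If $F$ is odd, then*

$$\mathbb E_w\|\mathbb E_x[F(v)x]-F_1w/d\|^2\le\Lambda_0/d.$$

*If $F$ is even, then*

$$\mathbb E_w\|\mathbb E_x[F(v)xx^\top]-F_0I/d\|_F^2\le\Lambda_0/d,\qquad\operatorname{Var}_w\big(\mathbb E_xF(v)\big)\le1/d .$$

**Proof.** We use the identity $\mathbb E_w[F(\langle w,x\rangle)F(\langle w,x'\rangle)]=\sum_kF_k^2\langle x,x'\rangle^k$. By this identity and parity, the three left sides equal

$$\sum_{k\ge3}F_k^2\,\mathbb E\langle x,x'\rangle^{k+1},\qquad\sum_{k\ge2}F_k^2\,\mathbb E\langle x,x'\rangle^{k+2},\qquad\sum_{k\ge2}F_k^2\,\mathbb E\langle x,x'\rangle^k .$$

Now use $|\langle x,x'\rangle|\le1$, $\sum_kF_k^2\le1$ and $\mathbb E\langle x,x'\rangle^2=1/d$. $\square$

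**Proof of Theorem 3.3(a).** Here (2) gives $h,\nu\le B$, so $\Lambda=h\nu^3\Lambda_0\le B^4\Lambda_0$. As with (5), the recursion (6) has a unique solution, bounded in terms of $B$ and $T$.

Given $w$, the examples are i.i.d. We apply Proposition A.1 conditionally on $w$, with

$$b=\mathbf b\otimes w/\sqrt\nu,\qquad A=\mathbf A\otimes I_d,\qquad Q=\mathbf Q\otimes I_d .$$

For this choice, (4) gives $\chi=\nu\mathbf R$ and $u=yv\,a+\zeta$, as in (6). The right sides of (5) become

$$N\sqrt\nu\;\mathbb E_x\big[\mathbb E[yG\mid v]\otimes x\big],\qquad\eta\,\mathbb E_x\big[\mathbb E[J\mid v]\otimes xx^\top\big],\qquad\eta\,\mathbb E_x\big[\mathbb E[GG^\top\mid v]\otimes xx^\top\big].$$

Since $\psi$ is odd, the first conditional expectation is odd in $v$ and the other two are even. The first has linear Hermite coefficient $\mathbb E[VG]$. The other two have means $\mathbb EJ$ and $\mathbb EGG^\top$. So the leading terms in Lemma B.1 are exactly $b$, $A$ and $Q$, and

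$$\mathbb E_w\kappa^2\le\frac CN\,(N^2\nu+\eta^2)\,\frac{\Lambda_0}d=C(h+h\nu)\Lambda_0 .$$

Thus the error $\mathcal E$ of Proposition A.1 has mean at most $\mathcal E_0=CM^C(\Lambda_0^{1/4}+N^{-1/2})$. The same $M$ works for every $w$, because $S$ does not involve the labels.

Given $w$, the predicted risk is $\mathbb E_xF(v)$ with $F(v)=\mathbb P(a_T|v|+\zeta_T\le0)$. This function is even. Its Gaussian mean is $\mathcal R^*$, by rotation invariance in the plane. By Lemma B.1, the standard deviation of the predicted risk over $w$ is at most $d^{-1/2}\le\Lambda_0^{1/2}$.

Averaged over $w$, the variable $yu_T$ is $\mathcal N(0,\vartheta^2)$, so $\mathbb P(|u_T|\le\tau)\le\tau/\vartheta$. Therefore

$$\mathbb E|\mathcal R(\theta_T)-\mathcal R^*|\le\tau/\vartheta+\tau^{-3}\mathcal E_0+\Lambda_0^{1/2}.$$

If $\mathcal E_0\le1$, take $\tau=\mathcal E_0^{1/4}$ and enlarge $C$. Otherwise the claim is trivial. $\square$

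**Proof of Theorem 3.3(b).** Put $\gamma=d/N$, so that $\nu=h\gamma$. From (6), $|\chi|\le C\gamma$ and $\mathbb E|\zeta|^2\le Ch^2\gamma$. Hence the function

$$e_t(r)=\mathbb E_\zeta G_t(\chi,r+\zeta)-g(r_t),$$

which depends only on $r_0,\dots,r_t$, satisfies $|e_t|+|\nabla e_t|\le C\gamma$. The recursion for $a$ is

$$a_{t+1}=\mathcal T(a_t)+h\,\mathbb E[Ve_t(Va)],\qquad\mathcal T(s)=s+h\,\mathbb E[Vg(sV)].$$

Since $\mathbb EV=\rho$ and $\mathbb EV^2=1$, the last term of the recursion is at most $Ch\gamma(\rho+\max_{s\le t}|a_s|)$ in absolute value. Convexity and $h\sup f''\le1$ give $0\le\mathcal T'\le1$. Also $\mathcal T(0)=hg(0)\rho$.

For $\gamma\le1$, induction from $a_0=0$ first gives $|a_t|\le Ch\rho$. Then, whenever $a_t\ge0$,

$$a_{t+1}\ge h\rho\,\big(g(0)-C\gamma\big).$$

So there is $\gamma_0>0$, depending only on $B$, $T$ and $g(0)$, such that $\gamma\le\gamma_0$ implies $\vartheta\ge a_T\ge hg(0)\rho/2$. In that case

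$$\mathcal R^*=\frac1\pi\arctan\frac{\sqrt{\operatorname{Var}\zeta_T}}{a_T}\le\frac{C'\sqrt\gamma}{\rho}.$$

For $\gamma>\gamma_0$, the bound holds once $C'\ge\gamma_0^{-1/2}$, because $\rho\le1$ and $\mathcal R^*\le1$. $\square$
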